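# THE LIMITS OF RESAMPLING FOR THE MEAN IN THE INFINITE VARIANCE CASE

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be a sample from an unknown member of a family of nondegenerate laws with finite mean $\mu$, and let the family be closed under slowly varying changes of the tails. We show that the law of $\overline X_n-\mu$ can be estimated consistently throughout the family, by any method at all, only if Efron's bootstrap already does so. In particular, no method is consistent on a stable domain of attraction of index $1<\alpha<2$. For the family generated by one law with tail exponents strictly between 1 and 2, the $m$ out of $n$ bootstrap has the same property for Student's statistic. Finally, asymptotically valid confidence intervals of the order of the standard error exist if and only if Student's statistic is tight under every member of the family. A single conservative bootstrap interval then works, whether or not there is a limit law.

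**1. Introduction.** Forty years ago Athreya [2] showed that Efron's bootstrap [10] breaks down for the mean of independent observations whose common distribution function satisfies

$$1-F(x)\sim x^{-\alpha}L(x),\qquad F(-x)\sim c\,x^{-\alpha}L(x),\tag{1.1}$$

with $1<\alpha<2$, $c\ge0$ and $L$ slowly varying. He mentioned smaller resamples and trimming as possible repairs, and left open what they cost. Write

$$s_n^2=n^{-1}\sum_1^n(X_i-\overline X_n)^2,\qquad T_n(\theta)=\sqrt n\,(\overline X_n-\theta)/s_n,$$

with $T_n(\theta)=0$ if $s_n=0$.

Giné and Zinn [12] and Hall [14] then showed that Efron's method works for the mean only in the domain of attraction of the normal law. Mammen [17] obtained a version for triangular arrays. Smaller resamples were justified by Arcones and Giné [1] when the true norming constants are used. They were studied for $T_n(\mu)$ by Hall and Jing [15] and Romano and Wolf [21]; see [6] for a recent sequential version. All these results concern particular procedures. The positive ones rest on convergence to a limit law, as does the general theory of Politis and Romano [19].

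We ask here what an arbitrary procedure can do. The question is empty for one known $F$, so a family is needed. Hypothesis (1.1) leaves a slowly varying factor unspecified, and we require just this freedom of the family. We consider three tasks:

1. estimating the law of $\overline X_n-\mu$;
2. estimating the law of $T_n(\mu)$;
3. giving a confidence interval of length $O_P(s_n/\sqrt n)$.

For each we find a necessary and sufficient condition, under a restriction on the tails in the second case. Each time, a form of the bootstrap succeeds whenever anything does. For the third task the form appears to be new. Unlike the intervals of [9], or those of [16] with known median bias, it needs no prior bound on the asymmetry of the sums.

The negative results are pointwise: they produce one fixed law at which the procedure fails. In this they differ from the theorem of Bahadur and Savage [3], which concerns uniform validity. Their proofs combine Baire category, used for resampling by Putter and van Zwet [20], with contiguity, used in this context by Beran [4].

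Section 2 states the results and Sections 3 to 5 prove them. Examples and limitations are discussed in Section 6. Two auxiliary theorems are proved in the Appendix.

**2. The results.** Let $\mathcal P$ be the set of nondegenerate laws $F$ on $R$ with finite mean $\mu(F)$. For $X$ with law $F$ and $x>0$, put

$$H_F(x)=P(|X|>x),\qquad Q_F(x)=E\min(X^2/x^2,1),\qquad b_F(x)=E(X;|X|>x).$$

Let $[F]$ be the set of all $G\in\mathcal P$ of the form

$$G(dx)=\ell(|x|)F(dx),\tag{2.1}$$

where $\ell$ is positive, continuous on $[0,\infty)$ and slowly varying at $\infty$. Let $[F]_0$ consist of those $G$ for which $\ell$ is eventually constant. Call $\mathcal F\subset\mathcal P$ *saturated* if $[F]\subset\mathcal F$ for every $F\in\mathcal F$.

Procedures may be arbitrary measurable functions of the sample and of an independent randomizing variable, and may be tailored to the family. A star refers to drawing with replacement from the sample.

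Let $\mathcal L_n(F)$ be the law of $\overline X_n-\mu(F)$. An estimator $\hat{\mathcal L}_n$ is *consistent at* $F$ if its Kolmogorov distance from $\mathcal L_n(F)$ tends to 0 in probability. To measure failure, put

$$\kappa(P,h)=\sup_yP([y,y+h]),\qquad \Delta(P,P')=\sup_{h>0}\{\kappa(P,h)-\kappa(P',h)\}.$$

The quantity $\Delta$ ignores location and is at most twice the Kolmogorov distance. If it is near 1, then $P$ lives almost entirely on an interval so short that $P'$ gives little mass to any interval of that length.

**THEOREM 1.** *For a saturated family $\mathcal F$ the following are equivalent.*

(i) *Some estimator of $\mathcal L_n$ is consistent at every $F\in\mathcal F$.*

(ii) *The conditional law of $\overline X_n^*-\overline X_n$ is consistent at every $F\in\mathcal F$.*

(iii) *Every $F\in\mathcal F$ is attracted to the normal law.*

*Moreover, let $F\in\mathcal P$ not be attracted to the normal law, and let $\hat{\mathcal L}_n$ be consistent on $[F]_0$. Then for some $G\in[F]$ we have $\Delta(\hat{\mathcal L}_n,\mathcal L_n(G))\to1$ in $P_G$-probability along a subsequence.*

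**COROLLARY 1.** *Let $1<\alpha<2$ and $c\ge0$ be known. No estimator of $\mathcal L_n$ is consistent at every $F$ satisfying* (1.1). *Nor is there an estimator $\hat a_n$ with $\hat a_n/a_n\to1$ in probability at every such $F$, where $n(1-F(a_n))\to1$.*

Next let $J_n(F)$ be the law of $T_n(\mu(F))$. Here consistency will refer to the Lévy metric $d$. In place of the restriction $1<\alpha<2$, assume that $H_F>0$ and that, for some $1<\alpha_1\le\alpha_2<2$ and $C<\infty$,

$$C^{-1}\lambda^{-\alpha_2}\le H_F(\lambda x)/H_F(x)\le C\lambda^{-\alpha_1},\qquad x,\lambda\ge1.\tag{2.2}$$

Define measures on $R-\{0\}$ by $\nu_{F,x}(A)=F(xA)/H_F(x)$. Their vague limits along sequences $x_j\to\infty$ are the *tail limits* of $F$. A tail limit is *stable* if it has density $c_\pm|y|^{-\alpha-1}$ on the two half-lines. The constants $\alpha$ and $c_\pm$ may depend on the sequence.

**THEOREM 2.** *If $F$ satisfies* (2.2), *the following are equivalent.*

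(i) *Some estimator of $J_n$ is consistent at every $G\in[F]$.*

(ii) *There is a nonrandom sequence $m=m_n\to\infty$ with $m/n\to0$ such that the conditional law of $T_m^*(\overline X_n)$ is consistent at every $G\in[F]$.*

(iii) *Every tail limit of $F$ is stable.*

Confidence intervals can survive when both estimation problems are unsolvable. Fix $\gamma\in(0,1)$, an integer $m_0\ge2$ and any $\varepsilon>0$. Let $\hat q_m(\theta)$ be the least $z\ge0$ with $P^*(|T_m^*(\theta)|>z)\le\gamma$. For $n\ge m_0^4$ define

$$\hat z_n=\inf_{\theta\in R}\ \max_{m_0\le m\le n^{1/4}}\hat q_m(\theta),\qquad I_n=\Big[\overline X_n\pm(\hat z_n+\varepsilon)\frac{s_n}{\sqrt n}\Big].\tag{2.3}$$

Thus no resample size is selected. One takes the least favorable size and the most favorable centering. The relevant condition is

$$\limsup_{x\to\infty}\frac{|b_F(x)|}{xQ_F(x)}<\infty.\tag{2.4}$$

This is a form of Griffin's criterion [13] for tightness of $T_n(\mu)$, and the equivalence will also follow from Section 5. It holds under (2.2) and for every law in $\mathcal P$ symmetric about 0.

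**THEOREM 3.** *For a saturated family $\mathcal F$ the following are equivalent.*

(i) *There are closed intervals $C_n$ such that, for every $F\in\mathcal F$, $\liminf P_F(\mu(F)\in C_n)>0$ and $|C_n|=O_P(s_n/\sqrt n)$.*

(ii) *For every $F\in\mathcal F$,*

$$\liminf_nP_F(\mu(F)\in I_n)\ge1-\gamma,\qquad |I_n|=O_P(s_n/\sqrt n).\tag{2.5}$$

(iii) *Every $F\in\mathcal F$ satisfies* (2.4).

*Moreover,* (2.5) *holds at each individual $F\in\mathcal P$ satisfying* (2.4).

The interval $I_n$ may be conservative, and the constant in its length depends on $F$. No competitor with the same scope has a universal constant, even on finitely supported laws.

**THEOREM 4.** *Let $\gamma<1/2$, and let $C_n$ be closed intervals with $\liminf P_F(\mu(F)\in C_n)\ge1-\gamma$ for every $F\in\mathcal P$ satisfying* (2.4). *For each $A>0$ there is a finitely supported $F\in\mathcal P$ for which $P_F(|C_n|>As_n/\sqrt n)$ does not tend to 0.*

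**3. Proof of Theorem 1.** We begin with a perturbation that will be used three times. A *$\delta$-ramp of height* $K\ge1$ is a nondecreasing $C^1$ function $v$ on $[0,\infty)$ such that, for some $R>1$,

$$v=1\text{ on }[0,1/R],\qquad v=K\text{ on }[1,\infty),\qquad yv'(y)/v(y)\le\delta.$$

One exists for every $K\ge1$ and $\delta>0$, since $R$ may be large. Put

$$G^{v,x}(dy)=Z^{-1}v(|y|/x)\,G(dy),$$

where $Z\ge1$ is the normalizing constant. Note that $Z\to1$ as $x\to\infty$.

The variance of $v(|X|/x)$ under $G$ is at most $K^2H_G(x/R)\le K^2R^2Q_G(x)$. Hence the likelihood ratio $\Lambda$ of $n$ observations from $G^{v,x}$ to $n$ observations from $G$ satisfies

$$E_G\Lambda^2\le\exp\{K^2R^2\,nQ_G(x)\}.\tag{3.1}$$

Fix $v$. If $n_jQ_G(x_j)$ is bounded, the Cauchy–Schwarz inequality shows that events whose probability tends to 0 under $G$ do the same under $G^{v,x_j}$. If $n_jQ_G(x_j)\to0$, the total variation distance between the two sample laws tends to 0.

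Give $\mathcal P$ the distance

$$\|G-G'\|=\int(1+|y|)\,|G-G'|(dy).$$

Convergence in this distance implies convergence of means and, for fixed $n$, of sample laws in total variation. Suppose a loss is continuous in $G$ for each sample. By Fatou's lemma, the probability $r_n(G)$ that it exceeds a given level is then lower semicontinuous in $G$.

For such $r_n$, Theorem A of the Appendix yields a $G\in[F]$ with $r_n(G)>p$ infinitely often, provided that the following holds.

> (3.2) For every $G\in[F]_0$ and $\delta>0$ there are a $\delta$-ramp $v$ and sequences $x_j,n_j\to\infty$ with $r_{n_j}(G^{v,x_j})>p$ for all large $j$.

One $G$ serves for countably many choices of $(r_n)$ and $p$.

We turn to the theorem. If $F$ is attracted to the normal law with norming constants $a_n$, the conditional law of $na_n^{-1}(\overline X_n^*-\overline X_n)$ converges weakly in probability to the same normal limit [8, 12, 14]. So (iii) implies (ii), which implies (i). It remains to prove the last assertion, since that shows that (i) implies (iii).

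Fix an integer $k\ge2$ and let

$$r_n(G)=P_G\{\Delta(\hat{\mathcal L}_n,\mathcal L_n(G))>1-1/k\}.$$

This loss is continuous in $G$, because $\kappa$ is shift invariant and Lipschitz in total variation. We verify (3.2) with $p=1-1/k$.

By Lévy's criterion ([11], Chapter XVII), a nondegenerate law is attracted to the normal law if and only if $H(x)/Q(x)\to0$. Let $G\in[F]_0$. Its density with respect to $F$ is bounded away from 0 and $\infty$. So there are $c_0>0$ and $x_j\to\infty$ with $H_G(x_j)\ge c_0Q_G(x_j)$. Put

$$\eta=1/(50k),\qquad n_j=\lceil\eta/Q_G(x_j)\rceil,\qquad h_j=x_j/(2n_j).$$

Truncate at $x_j$ and apply Chebyshev's inequality. Under $G$, the sum of $n_j$ observations is within $x_j/4$ of a constant, except with probability at most $16n_jQ_G(x_j)\to16\eta<1/(3k)$. Consistency at $G$ gives

$$P_G\{\kappa(\hat{\mathcal L}_{n_j},h_j)>1-1/(2k)\}\to1.\tag{3.3}$$

By (3.1), the same holds under $G_j=G^{v,x_j}$ for any fixed ramp $v$, however high.

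An interval of length $x_j/2$ either lies in $[-x_j,x_j]$ or misses $[-x_j/2,x_j/2]$. Thus, for large $j$,

$$1-\kappa(G_j,x_j/2)\ge H_{G_j}(x_j)=(K+o(1))H_G(x_j).$$

The Kolmogorov–Rogozin inequality ([18], Chapter 2) states that $\kappa(P^{*n},h)\le C_0\{n(1-\kappa(P,h))\}^{-1/2}$ for convolution powers, with $C_0$ absolute. Therefore

$$\limsup_j\kappa(\mathcal L_{n_j}(G_j),h_j)\le C_0(Kc_0\eta)^{-1/2}.$$

Choose $K$ to make this less than $1/(2k)$, and let $v$ be a $\delta$-ramp of that height. Then $r_{n_j}(G_j)\to1$, which proves (3.2). Apply Theorem A to all $k$ at once. □

**4. Proof of Theorem 2.** By (2.2), the measures $\nu_{F,x}$, $x\ge1$, satisfy

$$\nu(|y|>z)\le C\max(z^{-\alpha_1},z^{-\alpha_2}),\qquad z>0,\tag{4.1}$$

with a common constant. For $zx<1$, use $1/H_F(x)\le Cx^{\alpha_2}$. Integration gives

$$\int_{|y|\le z}y^2\,d\nu\le Cz^{2-\alpha_2},\qquad\int_{|y|>1/z}|y|\,d\nu\le Cz^{\alpha_1-1},\qquad0<z\le1.\tag{4.2}$$

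Let $\mathcal M$ be the class of measures on $R-\{0\}$ that satisfy (4.1) and also $\nu(|y|\ge z)\ge C^{-1}z^{-\alpha_1}$ for $0<z\le1$, for some $C$ and some $1<\alpha_1\le\alpha_2<2$. The $\nu_{F,x}$ are vaguely relatively compact, and by (2.2) every tail limit belongs to $\mathcal M$.

For $\nu\in\mathcal M$ define the infinitely divisible pair $(S,V^2)$ by

$$Ee^{i\theta S-\lambda V^2}=\exp\int(e^{i\theta y-\lambda y^2}-1-i\theta y)\,\nu(dy),\qquad\lambda\ge0.\tag{4.3}$$

Since $\nu$ is infinite, $V>0$ almost surely. Let $J(\nu)$ be the law of $S/V$. Theorem B of the Appendix says that $J(t\nu)$ is independent of $t>0$ exactly when $\nu$ is stable. The limit theorems we need are collected in Proposition 1, at the end of this section.

Clearly (ii) implies (i).

*Proof that* (i) *implies* (iii). Let $\hat J_n$ be consistent on $[F]$, and suppose that $\nu_{F,x_j}\to\nu$ with $\nu$ not stable. Choose $0<s<t$ with

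$$d(J(s\nu),J(t\nu))=3\beta>0.$$

Put $r_n(G)=P_G\{d(\hat J_n,J_n(G))>\beta\}$. This loss is continuous in $G$, since $T_n(\theta)$ is continuous in $\theta$.

Given $G\in[F]_0$ and $\delta>0$, take a $\delta$-ramp $v$ of height $t/s$ and put $\nu^\eta(dy)=s\,v(|y|/\eta)\,\nu(dy)$. Dominated convergence in (4.3) gives $J(\nu^\eta)\to J(t\nu)$ as $\eta\downarrow0$. Fix $\eta$ so small that $d(J(s\nu),J(\nu^\eta))>2\beta$.

Let $n_j=\lceil s/H_G(x_j)\rceil$ and $G_j=G^{v,\eta x_j}$. By Proposition 1,

$$J_{n_j}(G)\to J(s\nu),\qquad J_{n_j}(G_j)\to J(\nu^\eta).$$

So $\hat J_{n_j}\to J(s\nu)$ in probability under $G$. By (4.1) and (4.2), $n_jQ_G(\eta x_j)$ is bounded, and (3.1) gives the same convergence under $G_j$. Hence $r_{n_j}(G_j)\to1$. Thus (3.2) holds with $p=1/2$, and Theorem A contradicts consistency.

*Proof that* (iii) *implies* (ii). Put $\Gamma(x)=J_{\lceil1/H_F(x)\rceil}(F)$. Suppose that $G\in[F]$, that $n_j,x_j\to\infty$, and that $n_jH_G(x_j)$ stays bounded away from 0 and $\infty$. Then

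$$d(J_{n_j}(G),\Gamma(x_j))\to0.\tag{4.4}$$

Indeed, along a subsequence with $\nu_{F,x_j}\to\nu$ and $n_jH_G(x_j)\to t$, Proposition 1 shows that the two laws tend to $J(t\nu)$ and $J(\nu)$. These agree because $\nu$ is stable.

Taking $G=F$ shows that $d(\Gamma(x/\lambda),\Gamma(x))\to0$ uniformly for $\lambda$ in bounded subsets of $[1,\infty)$. Hence there is a nondecreasing $\rho(x)\to\infty$, with $1\le\rho(x)\le\sqrt x$, such that

$$\sup_{1\le\lambda\le\rho(x)}d(\Gamma(x/\lambda),\Gamma(x))\to0.\tag{4.5}$$

Set $m=\lceil n/\rho(\sqrt n)\rceil$. This sequence depends only on $F$, and $m\to\infty$, $m/n\to0$.

Now fix $G\in[F]$ with mean $\mu$, and let $a_n=\inf\{x:H_G(x)\le1/n\}$. By Proposition 1, $G$ satisfies (2.2), with exponents $\alpha_1',\alpha_2'$ say. It follows that $nH_G(a_n)$ is bounded away from 0 and $\infty$, that $a_n/\sqrt n\to\infty$, and that

$$1\le a_n/a_m\le C(n/m)^{1/\alpha_1'}=o(n/m).\tag{4.6}$$

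In particular $a_n/a_m\le\rho(a_n)$ for large $n$. By (4.4) and (4.5),

$$d(J_m(G),J_n(G))\to0.$$

It remains to show that the bootstrap estimates $J_m(G)$. Let $N_i$ be the number of times index $i$ occurs in the resample. Complete the set of indices drawn, at random, to a set $B$ of size $m$. Then $B$ is uniformly distributed and independent of the data. The integers $e_i=N_i-1_B(i)$ satisfy

$$E\sum|e_i|\le E\sum e_i^2\le2E\sum N_i(N_i-1)\le2m^2/n=o(m).$$

By (4.2) for $G$,

$$E(X^2;|X|\le a_m)\le Ca_m^2/m,\qquad E(|X|;|X|>a_m)\le Ca_m/m.$$

Split each $X_i$ at $a_m$ and center both parts. A second moment bound for the first part and a first moment bound for the second give $\sum e_i(X_i-\mu)=o_P(a_m)$. With probability tending to 1, no index with $e_i\ne0$ has $|X_i|>a_m$. Hence also $\sum|e_i|(X_i-\mu)^2=o_P(a_m^2)$.

Proposition 1, applied along subsequences, shows that

$$\Big(a_m^{-1}\sum_{i\in B}(X_i-\mu),\ a_m^{-2}\sum_{i\in B}(X_i-\mu)^2\Big)$$

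is tight, with second coordinate bounded away from 0 in probability. Together with (4.6), it also gives $m(\overline X_n-\mu)=O_P(ma_n/n)=o_P(a_m)$. Consequently $T_m^*(\overline X_n)-T_B\to0$ in probability, where $T_B$ is Student's statistic for the subsample $B$, centered at $\mu$.

For bounded Lipschitz $f$, $E(f(T_B)\mid X_1,\dots,X_n)$ is a $U$-statistic with mean $\int f\,dJ_m(G)$ and variance at most $\|f\|_\infty^2m/n$. So along any subsequence on which $J_m(G)$ converges, the bootstrap law converges in probability to the same limit. Since the $J_m(G)$ are tight, (ii) follows. The proof is completed by

**PROPOSITION 1.** *Let $F$ satisfy* (2.2), *and let $G\in[F]$ be given by* (2.1).

(a) *We have $H_G\sim\ell H_F$, and $G$ satisfies* (2.2) *with possibly different constants. If $x_j\to\infty$ and $\nu_{F,x_j}\to\nu$, then $\nu_{G,x_j}\to\nu$.*

(b) *Let $x_j,n_j\to\infty$ with $n_jH_G(x_j)$ bounded. Let $G_j\le CG$ be probability measures, with means $\mu_j$, such that $n_jG_j(x_j\,\cdot)\to\nu\in\mathcal M$ vaguely. Then under $G_j$,*

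$$\Big(x_j^{-1}\sum_1^{n_j}(X_i-\mu_j),\ x_j^{-2}\sum_1^{n_j}(X_i-\mu_j)^2\Big)\to_d(S,V^2),$$

*and $J_{n_j}(G_j)\to J(\nu)$.*

PROOF. The ratio $\ell(xy)/\ell(x)$ tends to 1 locally uniformly in $y>0$. For each $\eta>0$, it lies between $y^{-\eta}/2$ and $2y^\eta$ when $y\ge1$ and $x$ is large ([5], Theorems 1.2.1 and 1.5.6). By (4.2),

$$\frac{H_G(x)}{\ell(x)H_F(x)}=\int_{|y|>1}\frac{\ell(x|y|)}{\ell(x)}\,\nu_{F,x}(dy)\to1.$$

The same two facts about $\ell$ give the rest of (a).

For (b), let $g$ be the integrand in (4.3). Then $|g(y)|\le C\min(y^2,|y|)$ and $|g'(y)|\le C|y|$. The measures $n_jG_j(x_j\,\cdot)$ satisfy bounds of the form (4.2) uniformly in $j$, so

$$n_jEg(X/x_j)\to\int g\,d\nu.$$

Replacing $X$ by $X-\mu_j$ changes the left side by $O(n_j/x_j^2)$, which tends to 0 by (2.2) for $G$. Since $X-\mu_j$ has mean zero, the joint transform of the two sums is $\{1+Eg((X-\mu_j)/x_j)\}^{n_j}$. It therefore tends to (4.3). The last assertion follows from $V>0$ and

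$$ns_n^2=\sum(X_i-\mu_j)^2-n^{-1}\Big(\sum(X_i-\mu_j)\Big)^2.\qquad\square$$

PROOF OF COROLLARY 1. A law satisfying (1.1) satisfies (2.2) and has a single tail limit, which has no atoms. By Proposition 1(a), every $G\in[F]$ satisfies (1.1) with the same $\alpha$ and $c$. So the family is saturated and Theorem 1 applies.

The variables $na_n^{-1}(\overline X_n-\mu)$ have a continuous stable limit determined by $\alpha$ and $c$. If $\hat a_n/a_n\to1$ in probability, rescaling that limit by $\hat a_n/n$ would give a consistent estimator of $\mathcal L_n$. □

**5. Proofs of Theorems 3 and 4.** We first show that (2.4) implies (2.5).

*Tightness.* This step is due to Griffin [13], and we include the short argument. Fix $k\ge2$. For large $n$ choose $x=x_n\to\infty$ with $nQ_F(x)=k$, and put $W^2=\sum X_i^2$. Write

$$\sum(X_i-\mu)=\sum X_i1(|X_i|>x)+\Big\{\sum X_i1(|X_i|\le x)-n(\mu-b_F(x))\Big\}-nb_F(x).$$

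The number of nonzero terms in the first sum has mean at most $k$. By the Cauchy–Schwarz inequality, that sum is at most $kW$ in modulus, except with probability $1/k$. The term in braces has mean zero and variance at most $kx^2$, so it is at most $kx$ in modulus, except with probability $1/k$. By (2.4), the last term is at most $Ckx$ in modulus.

Finally, $\sum\min(X_i^2/x^2,1)$ has mean $k$ and variance at most $k$. So $W\ge x$ except with probability $4/k$. Thus $\sum(X_i-\mu)/W$ is tight. Since $W^2/(ns_n^2)=1+\overline X_n^2/s_n^2$ converges almost surely to a finite limit, $T_n(\mu)$ is tight.

*Length.* Choose $z$ with $P(|T_m(\mu)|>z)\le\gamma/2$ for all $m$. A resample of size $m$ repeats an index with probability at most $m^2/n$. Hence

$$P^*(|T_m^*(\mu)|>z)\le U_{m,n}+m^2/n,$$

where $U_{m,n}$ is a $U$-statistic with mean at most $\gamma/2$ and variance at most $m/n$. These variances sum to at most $n^{-1/2}$ over $m\le n^{1/4}$. Taking $\theta=\mu$ in (2.3), we get $P(\hat z_n\le z)\to1$.

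*Coverage.* Let $q$ be the least $z\ge0$ such that $P(|T_m(\mu)|>z)\le\gamma$ for all $m\ge m_0$. It is finite by tightness. We claim that

$$\liminf_n\hat z_n\ge q\quad\text{almost surely}.\tag{5.1}$$

Fix a sample sequence whose empirical laws converge weakly to $F$, and suppose that $\hat z_n<z<\infty$ along a subsequence. Along it there are $\theta_n$ with

$$P^*(|T_m^*(\theta_n)|>z)\le\gamma,\qquad m_0\le m\le n^{1/4}.$$

We may assume that $\theta_n\to\theta\in[-\infty,\infty]$. Put $|T_m(\pm\infty)|=\infty$ if $s_m>0$, and $0$ otherwise. Then $|T_m(\theta)|$ is jointly lower semicontinuous in $\theta$ and the observations. The portmanteau theorem gives

$$P(|T_m(\theta)|>z)\le\gamma\quad\text{for every }m\ge m_0.\tag{5.2}$$

Since the mean is finite,

$$s_m^2/m\le\Big(m^{-1}\max_{i\le m}|X_i|\Big)\Big(m^{-1}\sum_1^m|X_i|\Big)\to0\quad\text{almost surely}.$$

So $|T_m(\theta)|\to\infty$ almost surely if $\theta\ne\mu$. Thus (5.2) forces $\theta=\mu$, and then $z\ge q$. This proves (5.1). It follows that

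$$P(\mu\in I_n)\ge P(|T_n(\mu)|\le q)-P(s_n=0)-P(\hat z_n+\varepsilon<q)\ge1-\gamma-o(1).$$

We have proved (2.5). So (iii) implies (ii), which implies (i).

*Proof that* (i) *implies* (iii). Suppose that $F\in\mathcal F$ violates (2.4). Let $r_n(G)=P_G(\mu(G)\notin C_n)$. The loss here is the distance from $\mu(G)$ to $C_n$, which is continuous in $G$. We verify (3.2) with $p=1-2/k$ for each integer $k\ge3$.

Let $G\in[F]_0$. For large $x$, $b_G(x)$ is a fixed positive multiple of $b_F(x)$, and $Q_G\le CQ_F$. So there are $x_j\to\infty$ such that, with $b_j=b_G(x_j)$,

$$D_j=\frac{|b_j|}{x_jQ_G(x_j)}\to\infty.$$

Put $n_j=\lceil D_j^{-1/2}/Q_G(x_j)\rceil$. Then

$$n_jQ_G(x_j)\to0,\qquad x_j/n_j\le D_j^{-1/2}|b_j|,\tag{5.3}$$

and in particular $n_j\to\infty$.

By (5.3), $\sum_1^{n_j}X_i^2\le x_j^2$ with probability tending to 1 under $G$. Hence $s_{n_j}/\sqrt{n_j}=o_P(|b_j|)$, and by (i),

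$$P_G(|C_{n_j}|<|b_j|/2)\to1.\tag{5.4}$$

Truncation at $x_j$ also gives $\overline X_{n_j}-\mu(G)=-b_j+o_P(x_j/n_j)$. So $|T_{n_j}(\mu(G))|\to\infty$ in probability, which is the other half of Griffin's criterion.

For $K=1,\dots,k$, take a $\delta$-ramp $v_K$ of height $K$, and let $\mu_{K,j}$ be the mean of $G^{v_K,x_j}$. The region $x_j/R<|y|\le x_j$ has $G$-mass at most $R^2Q_G(x_j)$. Therefore

$$\mu_{K,j}-\mu(G)=Z^{-1}\{(K-1)b_j+O(x_jQ_G(x_j))\}=(K-1+o(1))b_j.$$

By (5.4), with probability tending to 1 the interval contains at most one of these $k$ means. So

$$\sum_{K=1}^kP_G(\mu_{K,j}\in C_{n_j})\le1+o(1).$$

By (3.1) and (5.3), the $K$th probability changes by $o(1)$ when it is computed under $G^{v_K,x_j}$. Thus for some $K$ we have $r_{n_j}(G^{v_K,x_j})>1-2/k$ along a subsequence. This is (3.2). Theorem A now gives a $G\in[F]\subset\mathcal F$ with $\liminf P_G(\mu(G)\in C_n)=0$, contrary to (i). □

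PROOF OF THEOREM 4. Suppose that the conclusion fails for some $A$. Put $\eta=(1-2\gamma)/3$, and let $F_1$ be uniform on $\{-1,1\}$. Given a finitely supported $F_k$ with second moment $u_k$, and a large integer $n_k$, set

$$p_k=\eta/n_k,\qquad x_k=(2A/\eta)\sqrt{n_ku_k},\qquad F_{k+1}=(1-p_k)F_k+p_k\delta_{x_k}.$$

As $n_k\to\infty$, the two means differ by $(2A+o(1))\sqrt{u_k/n_k}$. Under $F_k$, the interval $C_{n_k}$ is shorter than this with probability tending to 1. It contains $\mu(F_k)$ with probability at least $1-\gamma-o(1)$. The two sample laws are within $\eta$ in total variation. So for large $n_k$,

$$P_G(\mu(G)\in C_{n_k})<\gamma+2\eta=1-\gamma-\eta\tag{5.5}$$

at $G=F_{k+1}$. By semicontinuity, (5.5) holds on a $\|\cdot\|$-ball about $F_{k+1}$.

Now $\|F_{k+1}-F_k\|\to0$ as $n_k\to\infty$. We may therefore choose the $n_k$ successively so that $F_k$ converges to a law $F$ lying in all these balls. We may also arrange that

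$$1<x_k\uparrow\infty,\qquad\sum p_k\le\tfrac12,\qquad p_{k+1}x_{k+1}\le\tfrac12p_kx_k.$$

Then $F\ge F_k/2$ as measures. For $x_{k-1}\le x<x_k$ we have $0\le b_F(x)\le2p_kx_k$ and $x^2Q_F(x)\ge u_k/2$. Hence

$$\frac{|b_F(x)|}{xQ_F(x)}\le\frac{4p_kx_k^2}{u_k}=\frac{16A^2}{\eta}.$$

So $F$ satisfies (2.4), while (5.5) holds at $F$ for every $k$. This is a contradiction. □

**6. Remarks.** The three tasks are really different. Under (1.1) the law of the mean cannot be estimated, but the law of Student's statistic can. Thus a smaller resample does not by itself repair the failure found in [2], and neither does trimming or a fitted stable law. One must also normalize by a random quantity, or assume more about $L$.

Next let $F$ be the St. Petersburg type law with $P(X=2^{k/\alpha})=2^{-k}$, $k\ge1$, where $1<\alpha<2$. It satisfies (2.2) and its tail limits are discrete. So no method estimates even the law of Student's statistic throughout $[F]$. Nevertheless $I_n$ is valid there and has the order of the standard error.

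Finally, if $X>0$ and $H_F(x)\sim1/(x\log^2x)$, the ratio in (2.4) grows like $\tfrac12\log x$. The mean exists, but no interval of the order of the standard error is valid on $[F]$.

Condition (iii) of Theorem 2 is weaker than attraction to a stable law. It holds, for example, for $X\ge1$ with

$$H_F(x)=\exp\Big\{-\int_0^{\log x}\big(\tfrac32+\tfrac14\sin\sqrt u\big)\,du\Big\},$$

whose tail limits have every index in $[5/4,7/4]$.

Some limitations should be stated. The law at which a procedure fails depends on the procedure, and failure is shown along a subsequence of sample sizes. Nothing is asserted against methods for narrower families, such as (1.1) with $L$ convergent. Theorem 2 is proved only under (2.2), and its sequence $m_n$ depends on the class $[F]$. The procedures in Theorems 1 and 3 do not depend on the family. The coverage in Theorem 3 is pointwise in $F$, and no rate is claimed.

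## APPENDIX

The first theorem turns failure along a sequence of perturbations into failure at one fixed law.

**THEOREM A.** *Let $F\in\mathcal P$. Let $r_n:[F]\to[0,1]$ be lower semicontinuous for $\|\cdot\|$, and suppose that* (3.2) *holds. Then some $G\in[F]$ has $r_n(G)>p$ for infinitely many $n$. Given countably many such sequences $(r_n)$ and levels $p$, one $G$ serves for all.*

PROOF. Consider the $C^1$ functions $f$ on $[0,\infty)$ such that $(1+y)f'(y)\to0$ and $F_f(dy)=e^{f(|y|)}F(dy)$ belongs to $\mathcal P$. Each $e^f$ is slowly varying, so $F_f\in[F]$. Use the metric

$$|f(0)-g(0)|+\sup_y(1+y)|f'(y)-g'(y)|+\|F_f-F_g\|.$$

This space is complete. Indeed, a Cauchy sequence converges in the first two terms, and hence pointwise, to some $f$. The densities converge in $L^1((1+|y|)F(dy))$, and their limit must be $e^{f(|y|)}$.

Let $\mathcal E$ be the closure of the set of eventually constant members. It contains $f=0$. The sets

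$$O_N=\{f\in\mathcal E:r_n(F_f)>p\text{ for some }n\ge N\}$$

are open in $\mathcal E$. To see that they are dense, let $f$ be eventually constant and let $\delta>0$. Apply (3.2) to $G=F_f$, and put

$$f_j(y)=f(y)+\log v(y/x_j)-\log Z_j,$$

so that $F_{f_j}=G^{v,x_j}$. Then $f_j$ is eventually constant and lies in $O_N$ for large $j$. By dominated convergence, $Z_j\to1$ and $\|F_{f_j}-F_f\|\to0$. Also

$$\sup_y(1+y)|f_j'(y)-f'(y)|\le\delta(1+R/x_j).$$

So $f_j$ is eventually within $2\delta$ of $f$. By Baire's theorem, any countable collection of such sets $O_N$ has a common point. □

The second theorem was used in Section 4. The idea of recovering stability from low moments of a self-normalized sum comes from Chistyakov and Götze [7].

**THEOREM B.** *For $\nu\in\mathcal M$, the law $J(t\nu)$ is the same for all $t>0$ if and only if $\nu$ is stable.*

PROOF. If $\nu$ is stable of index $\alpha$, then $t\nu$ is the image of $\nu$ under $y\mapsto t^{1/\alpha}y$. This does not change the law of $S/V$.

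For the converse, put

$$\Phi(\lambda)=\int(1-e^{-\lambda y^2})\,\nu(dy),\qquad M(\lambda)=\int y(e^{-\lambda y^2}-1)\,\nu(dy).$$

The bounds defining $\mathcal M$ give $|M(\lambda)|\le C(1+\lambda)$ and

$$C^{-1}\lambda^{\alpha_1/2}\le\Phi(\lambda)\le C\lambda^{\alpha_2/2},\qquad\lambda\ge1.\tag{A.1}$$

In particular, $\Phi$ is a smooth increasing bijection of $(0,\infty)$.

Let $(S,V^2)$ correspond to $t\nu$, and put $T=S/V$. By (4.3), $Ee^{-\lambda V^2}=e^{-t\Phi}$. For $\lambda>0$, under the probability measure with density proportional to $e^{-\lambda V^2}$, the variable $S$ has a smooth characteristic function. Its first four cumulants are

$$tM,\qquad t\Phi',\qquad-tM',\qquad-t\Phi''.\tag{A.2}$$

Now use $V^{-2r}=\Gamma(r)^{-1}\int_0^\infty\lambda^{r-1}e^{-\lambda V^2}d\lambda$, where $\Gamma$ denotes the gamma function. Tonelli's theorem gives

$$ET^2=1+t^2\int_0^\infty M^2e^{-t\Phi}\,d\lambda,$$

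which is finite by (A.1). Fubini's theorem then gives

$$ET=\frac t{\sqrt\pi}\int_0^\infty\lambda^{-1/2}Me^{-t\Phi}\,d\lambda.$$

Both moments are independent of $t$. Substitute $u=\Phi(\lambda)$ and use the uniqueness of Laplace transforms. There are constants $c_1,c_2$ such that

$$M=c_1\lambda^{1/2}\Phi',\qquad M^2=c_2\Phi\Phi'.\tag{A.3}$$

If $c_1\ne0$, then $\lambda\Phi'/\Phi$ is constant, so $\Phi$ is a multiple of a power of $\lambda$.

If $c_1=0$, then $M\equiv0$, and (A.2) gives

$$ET^4=\int_0^\infty\lambda(3t^2\Phi'^2-t\Phi'')e^{-t\Phi}\,d\lambda.$$

The same formula for $V^{-4}$, applied to $V^4/V^4$, gives

$$1=\int_0^\infty\lambda(t^2\Phi'^2-t\Phi'')e^{-t\Phi}\,d\lambda.$$

Both terms of the last integrand are nonnegative, so all these integrals are finite and

$$ET^4=3+2t\int_0^\infty\lambda\Phi''e^{-t\Phi}\,d\lambda.$$

Since this is independent of $t$, the ratio $\lambda\Phi''/\Phi'$ is constant. As $\Phi(0+)=0$, again $\Phi$ is a multiple of a power.

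In both cases $\Phi$ is a multiple of $\lambda^{\alpha/2}$, where $\alpha\in[\alpha_1,\alpha_2]$ by (A.1). Using (A.3), we obtain

$$\int y^2e^{-\lambda y^2}\nu(dy)=\Phi'=c_3\lambda^{(\alpha-2)/2},\qquad\int y^3e^{-\lambda y^2}\nu(dy)=-M'=c_4\lambda^{(\alpha-3)/2}.$$

These Laplace transforms determine the even and odd parts of $\nu$. On $(0,\infty)$ each part is therefore a multiple of $y^{-\alpha-1}dy$, and $\nu$ is stable. □
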